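# Optimal Self-loop Compensation of Gaussian Directed Signed Networks under a Transient Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much self-loop damping a large random directed signed network needs in order to be stable with a bounded transient. The $n$ agents are joined by any bidirectional topology of effective degree $\Delta\ge(\log n)^4$. All directed edges carry independent centered Gaussian weights, and the agents have comparable total variances. With high probability, and up to any fixed tolerance per agent, the least effort is the value of a convex program involving only the variances and the signed degrees. The lower bound holds even if the gains are tailored to all the weights: every cheaper compensation is unstable or amplifies some initial state by a factor $\exp(c\Delta^{1/6})$. For complete networks with comparable variances the factor is $e^{cn}$. On regular networks an explicit, fully distributed rule is asymptotically optimal. In the same sense, optimized self-regulation cannot lower May's stability threshold. Whether stable designs with such large transients exist below the threshold is left open.

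**Index Terms**—Signed Laplacian; self-loop compensation; directed network; transient growth; random matrix.

## I. Introduction

Antagonistic interactions can destroy the stability of a diffusively coupled network. For undirected networks, this loss has been related to the components of the positive and negative subgraphs [2] and to effective resistances [3]. Shao and Pan [1] proposed to repair it by *self-loop compensation*, in which agent $i$ adds a damping term $-k_ix_i$ to its protocol. The local choice $\delta_i=\sum_j(|w_{ij}|-w_{ij})$ restores diagonal dominance and yields Altafini's protocol [4].

They proved that $\delta$ has the least effort $\|k\|_1$ on connected, undirected, structurally balanced networks. They also found that imbalanced networks can do with less, and that more damping can destabilize a directed network. Two questions remain. How much compensation does a directed imbalanced network need? Could a central designer, who sees every weight, do better than a distributed rule?

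For undirected networks the least effort is a semidefinite program, and duality provides lower bounds. Its Gaussian version is studied in [5]–[7]. For directed networks the design is a nonconvex, structured static output feedback problem, and static output feedback is NP-hard in general [8].

Random matrix theory gives answers when the diagonal is chosen *independently* of the weights. This line of work begins with May's criterion [9] and covers heterogeneous diagonals and variances [10]–[13]. It does not constrain a designer who sees the weights, and tailoring can be powerful. A complex diagonal can give any matrix any spectrum [14], and numerical tuning of many edge weights stabilizes strongly unstable random networks [15]. To our knowledge, no sharp lower bound was known for tailored self-loops.

The contributions are as follows. All hold with high probability for the Gaussian networks of Section II-B.

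1) *Quadratic dominance* with a fixed margin guarantees stability with a bounded transient when the gains are computed from the signed degrees (Theorem 1). For independent diagonals, conditions of this kind are known [10], [12].

2) Quadratic dominance is also necessary, up to a small correction per agent, for **all** polynomially bounded gains with transient at most $\exp(c\Delta^{1/6})$. On dense networks this extends to transients up to $e^{cn}$ (Theorem 2). This is the main result.

3) The least effort under a transient constraint is therefore given by a convex program (Theorem 3). On a $\Delta$-regular graph with variances $1/\Delta$, it is about $1.048\,n$, whereas $\delta$ costs about $\sqrt{2\Delta/\pi}\,n$. The optimum is approached by the local rule
$$k_i=\Big(\vartheta\sqrt{\textstyle\sum_jw_{ij}^2}-\sum_jw_{ij}\Big)^+ \tag{1}$$
as $\vartheta$ decreases to a universal constant $\theta\approx0.958$.

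The lower bound evaluates one determinant in two ways. Stability forces it to be close to the product of the diagonal entries, by an analyticity argument in the spirit of Bode's integral. A failure of quadratic dominance makes it exponentially larger, unless some singular values are extremely small. This second evaluation uses Girko's Hermitization [16].

Section II gives the preliminaries, and Section III the dynamics. Quadratic dominance is introduced in Section IV, and the main theorems are proved in Section V. Section VI treats May's criterion, and Section VII concludes.

## II. Preliminaries

### A. Notations

Inequalities, powers, maxima and absolute values of vectors are entrywise, and $x^\pm=\max(\pm x,0)$. We write $Y=\operatorname{diag}(y)$, and $\|\cdot\|$ denotes the Euclidean or operator norm. The singular values of $M$ are $\mu_1(M)\le\dots\le\mu_n(M)$, in **increasing** order. The *Hermitization* of $M$ is $\begin{bmatrix}0&M\\M^*&0\end{bmatrix}$.

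"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of the statement and on $s_0$ below.

### B. Graph Theory

Fix $s_0\in(0,1]$. A *variance profile* is a symmetric nonnegative matrix $S=[s_{ij}]$ with zero diagonal such that
$$s_0\le s_i:=\sum_js_{ij}\le1,\qquad s_{ij}\le1/\Delta,\qquad\Delta\ge(\log n)^4.$$
Its support is the topology, and $\Delta$ is the effective degree.

Throughout, the adjacency matrix $W$ has entries $w_{ij}\sim N(0,s_{ij})$, independent over **ordered** pairs $(i,j)$. The network is thus directed and w.h.p. structurally imbalanced. It is called

- *regular* if $s_i=1$ for all $i$;
- *dense* if $\Delta=s_0n$ and $s_{ij}\ge s_0/n$ for all $i\ne j$.

The *signed degrees* $d_i=\sum_jw_{ij}$ are independent $N(0,s_i)$ variables.

### C. Two Known Results

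Let $X=\sum_m\gamma_mX_m$ be a real $n\times n$ matrix, where the $\gamma_m$ are independent standard Gaussians. Its free model is $X_{\rm free}=\mathsf a+\mathsf b$, with
$$\mathsf a=\sum_mX_m\otimes\ell_m,\qquad\mathsf b=\sum_mX_m\otimes\ell_m^*.$$
The $\ell_m$ are the creation operators on the full Fock space. Thus $\ell_m^*\ell_m=1$, and $\ell_m^*\ell_{m'}=0$ for $m\ne m'$. Identifying a matrix $Q$ with $Q\otimes1$, we have
$$\mathsf bQ\mathsf b^*=\mathbb E[XQX^T],\quad\mathsf a^*Q\mathsf a=\mathbb E[X^TQX],\quad\mathsf bQ\mathsf a=\mathbb E[XQX]. \tag{2}$$

**Lemma 1** ([17] for parts 1 and 2, [18] for part 3). *Suppose that $\|\mathbb EXX^T\|\le1$, $\|\mathbb EX^TX\|\le1$, and the covariance matrix of the entries of $X$ has norm at most $1/\Delta$. For fixed $A\in\mathbb C^{n\times n}$, let $H$ and $H_{\rm free}$ be the Hermitizations of $A-X$ and $A-X_{\rm free}$. For $\sigma>0$, let $G$ be the matrix-valued vacuum expectation of $(\mathrm i\sigma-H_{\rm free})^{-1}$. The following hold with an absolute constant $C$.*

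1) *With probability at least $1-1/n$, every eigenvalue of $H$ is within $C\Delta^{-1/4}(\log n)^{3/4}$ of the spectrum of $H_{\rm free}$.*

2) *$\|\mathbb E(\mathrm i\sigma-H)^{-1}-G\|\le C/(\Delta\sigma^5)$.*

3) *$G$ is the unique solution with $\operatorname{Im}G\prec0$ of*
$$G^{-1}=\mathrm i\sigma-\mathbb EH-\mathbb E[(H-\mathbb EH)G(H-\mathbb EH)].$$

The distance in part 1 tends to zero, and $\|X_{\rm free}\|\le2$ by (2). Together with the law of large numbers, this shows that w.h.p.
$$\|W\|\le3,\qquad\|d\|\le2\sqrt n. \tag{3}$$

**Lemma 2** (Basu and Lerario [19]). *Let $\mathcal Z\subset\mathbb R^N$ be the common zero set of finitely many polynomials of degree at most $D$, with $\dim\mathcal Z\le N-p$. If $u$ is uniform in a ball of radius $R$, then*
$$\mathbb P(\operatorname{dist}(u,\mathcal Z)\le h)\le4\Big(\frac{4NDh}R\Big)^p\Big(1+\frac{(4D+1)h}R\Big)^{N-p}.$$

Treating the cases $5NDh\le R$ and $5NDh>R$ separately bounds this probability by $11(5NDh/R)^p$. A standard Gaussian vector $\gamma\in\mathbb R^N$ is uniform in a ball with random radius satisfying $R^2\sim\chi^2_{N+2}$. For even $p\le N$ we have $\mathbb ER^{-p}\le1$, and hence
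$$\mathbb P(\operatorname{dist}(\gamma,\mathcal Z)\le h)\le11(5NDh)^p. \tag{4}$$

## III. Signed Laplacian Dynamics

With a compensation vector $k\ge0$, the protocol of [1] is
$$\dot x_i=\sum_jw_{ij}(x_j-x_i)-k_ix_i.$$
Equivalently,
$$\dot x=-(Y-W)x,\qquad y=d+k. \tag{5}$$
The *effort* is $\|k\|_1$. For any $y\in\mathbb R^n$, the *transient gain* is
$$T(y)=\sup_{t\ge0}\|e^{-t(Y-W)}\|\in[1,\infty].$$
It is finite exactly when (5) is Lyapunov stable. This includes the trivial, bipartite and cluster consensus of [1]. The designs constructed below satisfy the stronger bound
$$\|e^{-t(Y-W)}\|\le Ce^{-ct}\quad(t\ge0), \tag{6}$$
with constants independent of $n$.

## IV. Quadratic Dominance

**Definition 1.** A vector $y>0$ is *quadratically dominant* if $Y^2-S\succeq0$. It has *margin* $\epsilon$ if $Sv\le(1-\epsilon)Y^2v$ for some $v\in[\epsilon,1]^n$.

Quadratic dominance is the stability condition for an unsigned network whose weights are the variances and whose diagonal is $y^2$.

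**Lemma 3.** *Let $y>0$.*

1) *If $Sv\le Y^2v$ for some $v>0$, then $y$ is quadratically dominant.*

2) *If $y$ is quadratically dominant and $\beta\in(0,1)$, then some $y'\ge y$ has a margin depending only on $\beta$ and satisfies $\|y'-y\|_1\le\beta(\|y\|_1+4n)$.*

*Proof.* 1) The inequality $2x_ix_j\le x_i^2v_j/v_i+x_j^2v_i/v_j$ gives $x^TSx\le\sum_ix_i^2(Sv)_i/v_i\le x^TY^2x$.

2) The matrix $Y^2+\beta^2I-S\succeq\beta^2I$ has nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $h=(Y^2+\beta^2I-S)^{-1}\mathbf 1$ satisfies $h\ge0$ and $\|h\|\le\beta^{-2}\sqrt n$. The set $\mathcal B=\{i:h_i>\beta^{-3}\}$ has at most $\beta^2n$ elements.

Put $v=\mathbf 1+\min(h,\beta^{-3})$. For $i\in\mathcal B$ we have $(Sv)_i\le v_i$. For $i\notin\mathcal B$,
$$(Sv)_i\le1+(Sh)_i=(y_i^2+\beta^2)h_i\le(y_i+\beta)^2v_i.$$
Take $y'=(1+\beta)(y+\beta\mathbf 1+\mathbf 1_{\mathcal B})$ and rescale $v$. ∎

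Define
$$J^\star=\inf\Big\{\sum_i(y_i-d_i):\ y\ge d,\ y>0,\ Y^2\succeq S\Big\}. \tag{7}$$
The last constraint says that $Y^{-2}S$ has spectral radius at most one, so (7) is convex in $\log y$ by Kingman's theorem [20]. The vector $\max(1,d)$ is feasible. Under (3), it follows that $J^\star\le3n$ and that (7) may be restricted to $\|y\|_1\le3n$.

For a standard Gaussian $\xi$, define $\theta>0$ and $\kappa$ by
$$\mathbb E\max(\theta,\xi)^{-2}=1,\qquad\kappa=\mathbb E(\theta-\xi)^+.$$
The first expectation decreases strictly from $\infty$ to $0$, so $\theta$ is unique. Numerically, $\theta\approx0.958$ and $\kappa\approx1.048$.

**Proposition 1** (Regular networks). *On regular networks, $J^\star/n\to\kappa$ in probability. For fixed $\vartheta>\theta$, the vector $\max(\vartheta,d)$ w.h.p. has a margin depending only on $\vartheta$.*

*Proof.* The $d_i$ are independent standard Gaussians. For a fixed bounded function $f$, Hoeffding's inequality gives w.h.p.
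$$\sum_js_{ij}f(d_j)=\mathbb Ef(\xi)+o(1)\quad\text{uniformly in }i.$$

Let $y=\max(\vartheta,d)$, $m=\mathbb Ey_1^{-2}<1$, and $v_i=y_i^{-2}+(1-m)/2$. Then $(Sv)_i=(1+m)/2+o(1)$, while $y_i^2v_i\ge1$. This gives the margin. Letting $\vartheta\downarrow\theta$ shows that $J^\star\le(\kappa+o(1))n$.

For the lower bound, put $y^*=\max(\theta,d)$ and $p_i=(y_i^*)^{-2}$. Then $\pi_i:=p_i(Sp)_i=(1+o(1))p_i$. Let $y$ be feasible with $\|y\|_1\le3n$, and put $r_i=y_i/y_i^*$. Test $Y^2\succeq S$ on the vector $(p_i/r_i)_i$ and use $1/(ab)\ge3-a-b$:
$$\sum_ip_i\ge\sum_{i,j}\frac{s_{ij}p_ip_j}{r_ir_j}\ge\sum_i\pi_i(3-2r_i).$$
Hence $\sum_i(y_i^*)^{-3}(y_i-y_i^*)\ge-o(n)$. The coefficient $(y_i^*)^{-3}$ equals $\theta^{-3}$ when $d_i\le\theta$. Otherwise it is smaller, and $y_i-y_i^*\ge0$. Therefore $\sum_i(y_i-y_i^*)\ge-o(n)$. Finally, $\sum_i(y_i^*-d_i)=(\kappa+o(1))n$. ∎

## V. Self-loop Compensation

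### A. Compensation Computed from the Degrees

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Let $y$ depend on $W$ only through $d$, and suppose that w.h.p. it has margin $\epsilon$. Then w.h.p. (6) holds for $y$ and for every $y'$ with $\|y'-y\|_\infty\le c$.*

*Proof.* Let $v$ witness the margin. Then $y_i^2\ge s_0\epsilon$. Put $\xi_i=d_i/\sqrt{s_i}$. Gaussian tails and Bernstein's inequality give w.h.p. $|\xi_i|\le2\sqrt{\log n}$ and $(S\xi^2)_i=(1+o(1))s_i$, uniformly in $i$. Condition on such a $d$. Then
$$W=N+X,\qquad N=\Xi P,\quad\Xi=\operatorname{diag}(\xi),\quad P=\operatorname{diag}(s_i^{-1/2})S.$$
The rows of $X$ are independent centered Gaussian vectors. Writing $S_i$ for row $i$ of $S$ as a column, their covariances are
$$\Sigma_i=\operatorname{diag}(S_i)-S_iS_i^T/s_i\preceq\operatorname{diag}(S_i).$$
Fix $z$ with $\operatorname{Re}z\ge0$, and let $\Theta=(z+Y)^{-1}$.

*Step 1: the conditional mean.* Let $K=P\Theta\Xi$. By Cauchy–Schwarz,
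$$|(Kx)_i|^2\le(1+o(1))\sum_js_{ij}\frac{|x_j|^2}{y_j^2},\qquad|(Nx)_i|^2\le\xi_i^2\sum_js_{ij}|x_j|^2.$$
Summing the first bound with weights $v_i$ gives $\sum_iv_i|(Kx)_i|^2\le(1-\epsilon/2)\sum_iv_i|x_i|^2$. Summing it with weights $\xi_i^2$ gives $\|\Xi K\|\le C$. The second bound gives $\|N\|\le2$. Consequently
$$R:=(z+Y-N)^{-1}=\Theta+\Theta N\Theta+\Theta\,\Xi K(I-K)^{-1}P\Theta$$
has norm at most $C$.

Every row and column of $N$ has norm $O(\sqrt{\log n/\Delta})$. Since $R-\Theta=\Theta NR=RN\Theta$, every row and column of $R-\Theta$ has norm $o(1)$.

*Step 2: the free model.* If $Q\succeq0$ has diagonal $q$, the bound on $\Sigma_i$ shows that $\mathbb E[XQX^T]$ and $\mathbb E[X^TQX]$ are both at most $\operatorname{diag}(Sq)$.

Let $U=\operatorname{diag}(Sv)$, so that $s_0\epsilon I\preceq U\preceq I$. By Step 1, the $i$th diagonal entries of $RUR^*$ and $R^*UR$ are at most $(Sv)_i/y_i^2+o(1)\le(1-\epsilon/2)v_i$. Thus (2) gives
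$$(\mathsf bR)U(\mathsf bR)^*\preceq(1-\epsilon/2)U,\qquad(R\mathsf a)^*U(R\mathsf a)\preceq(1-\epsilon/2)U.$$
It follows that $I-\mathsf bR$ and $I-R\mathsf a$ have inverses of norm at most $C$. Moreover,
$$z+Y-N-X_{\rm free}=(I-\mathsf bR)R^{-1}(I-R\mathsf a)-\mathbb E[XRX].$$
The $(i,m)$ entry of $\mathbb E[XRX]$ is $\sum_{j\ne i}[\Sigma_i]_{jm}R_{ji}$. Its modulus is $o(1)s_{im}$, because $\sum_j|[\Sigma_i]_{jm}|\le2s_{im}$. So this matrix has norm $o(1)$, and the left side has an inverse of norm at most $C$. Part 1 of Lemma 1 now gives $\|(z+Y-W)^{-1}\|\le C$ w.h.p.

*Step 3: decay.* Apply this bound on a sufficiently fine net, of size independent of $n$, in $\{\operatorname{Re}z\ge0,\ |z|\le4\}$. In the rest of the right half-plane the resolvent has norm at most one, by (3). A Neumann series then bounds $(z+Y'-W)^{-1}$ on $\operatorname{Re}z\ge-c$ whenever $\|y'-y\|_\infty\le c$.

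This resolvent also has norm at most one when $|\operatorname{Im}z|\ge4$. Cauchy's formula on the boundary of $\{\operatorname{Re}z\le-c,\ |\operatorname{Im}z|\le4\}$ gives (6) for $t\ge1$. For $t\le1$, use $\|e^{-t(Y'-W)}\|\le e^{3t}$. ∎

**Corollary 1.** *The local rule (1) satisfies (6) w.h.p. for every fixed $\vartheta>1$. On regular networks it does so for every fixed $\vartheta>\theta$.*

*Proof.* By Bernstein's inequality, $\sum_jw_{ij}^2=s_i+o(1)$ uniformly in $i$. So $d_i+k_i$ is within $o(1)$ of $\max(\vartheta\sqrt{s_i},d_i)$. For $\vartheta>1$ this vector has a margin, with $v=\mathbf 1$. On regular networks use Proposition 1. Apply Theorem 1. ∎

### B. Compensation Tailored to the Weights

The diagonal may now depend on $W$ in any way. Each estimate must therefore hold for all diagonals at once. Put
$$\sigma=\Delta^{-1/6},\qquad E(M)=\sum_{j:\ \mu_j(M)<\sigma}\log\frac1{\mu_j(M)},$$
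and
$$\phi(u)=\log(1+u)-\frac u{1+u}\ge\frac{u^2}{2(1+u)^2}\qquad(u\ge0).$$

**Lemma 4.** *Fix $\alpha\in(0,1]$. W.h.p. the following holds for every $a\in\mathbb C^n$ with $\alpha\le|a_i|\le n^3$. The matrix $M=\operatorname{diag}(a)-W$ has at most $C\sigma n$ singular values below $\sigma$. There are positive vectors $r,v$ satisfying*
$$r=\sigma\mathbf 1+Sv,\qquad v_i=\frac{r_i}{|a_i|^2+r_i^2}, \tag{8}$$
*such that, with $\zeta_i=r_i^2/|a_i|^2$,*
$$\frac12\sum_i\phi(\zeta_i)-E(M)-C\sigma n\le\log\frac{|\det M|}{\prod_i|a_i|}\le\frac12\sum_i\zeta_i+C\sigma n. \tag{9}$$

*Proof.* First fix $a$ and let $\sigma>0$ vary. Brouwer's theorem on $[0,1/\sigma]^n$ gives a solution $v$ of (8). It satisfies $0<v_i\le1/(2\alpha)$.

Let $H$ be the Hermitization of $M$. The matrix $(\mathrm i\operatorname{diag}(r,r)-\mathbb EH)^{-1}$ has negative definite imaginary part. All four of its blocks are diagonal, and the two on the main diagonal equal $-\mathrm i\operatorname{diag}(v)$. For $Q=\operatorname{diag}(q)$,
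$$\mathbb E[WQW^T]=\mathbb E[W^TQW]=\operatorname{diag}(Sq),\qquad\mathbb E[WQW]=0.$$
So this matrix solves the equation in part 3 of Lemma 1, and equals $G$. In particular, $v$ is smooth in $\sigma$.

Define
$$F=\frac12\sum_j\log(\mu_j^2+\sigma^2),\qquad\Psi=\sum_j\frac{\sigma^2}{\mu_j^2+\sigma^2},$$
$$\mathcal F=\frac12\sum_i\log(|a_i|^2+r_i^2)-\frac12v^TSv.$$
Then $\partial_\sigma F=\Psi/\sigma=-\frac12\operatorname{Im}\operatorname{tr}(\mathrm i\sigma-H)^{-1}$. By (8) and the symmetry of $S$, we also have $\partial_\sigma\mathcal F=\sum_iv_i=-\frac12\operatorname{Im}\operatorname{tr}G$.

By part 2 of Lemma 1, the derivatives of $\mathbb EF$ and $\mathcal F$ differ by at most $Cn/(\Delta\sigma^5)$. Their difference $\mathbb EF-\mathcal F$ tends to zero as $\sigma\to\infty$. Integrating, and returning to $\sigma=\Delta^{-1/6}$, we get
$$|\mathbb EF-\mathcal F|\le C\sigma n,\qquad\mathbb E\Psi\le C\sigma n.$$

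Both $F$ and $\Psi$ are sums of a $(1/\sigma)$-Lipschitz function of the singular values. They are therefore $(\sqrt n/\sigma)$-Lipschitz in the Frobenius norm of $M$. By Gaussian concentration, each differs from its mean by more than $\sigma n$ with probability at most $2\exp(-n\Delta^{1/3}/2)$.

The admissible vectors $a$ have a sup-norm net of mesh $1/n$ and size $e^{O(n\log n)}$. Rounding to it changes $F$, $\Psi$ and their means by at most $1/\sigma$. Since $\Delta^{1/3}/\log n\to\infty$, a union bound gives w.h.p.
$$|F-\mathcal F|\le C\sigma n,\qquad\Psi\le C\sigma n\qquad\text{for all }a.$$

At most $2\Psi$ singular values lie below $\sigma$. Splitting the singular values at $\sigma$ gives $0\le F-\log|\det M|\le\Psi+E(M)$. Finally,
$$0\le v^TSv\le\sum_iv_ir_i=\sum_i\frac{\zeta_i}{1+\zeta_i},$$
so $\frac12\sum_i\phi(\zeta_i)\le\mathcal F-\sum_i\log|a_i|\le\frac12\sum_i\zeta_i$. These bounds give (9). ∎

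The next lemma evaluates the same determinant using stability. Let $\Omega=\{\operatorname{Re}z>0,\ \operatorname{Im}z>0\}$. If $T(y)<\infty$, the eigenvalues $\lambda_j$ of $Y-W$ have nonnegative real parts. With principal logarithms, the function
$$f_y(z)=\frac1n\sum_j\log(z+\lambda_j)-\frac1n\sum_i\log(z+y_i)$$
is then holomorphic on $\Omega$.

**Lemma 5.** *Fix a compact set $\mathcal K\subset\Omega$ and $\eta>0$. W.h.p. every $y\in[-n^2,n^2]^n$ with $T(y)<\infty$ satisfies $|f_y|\le\eta$ on $\mathcal K$.*

*Proof.* Put $B=(z+Y)^{-1}W$. Then $e^{nf_y}=\det(I-B)$, and $\|B\|\le3/\operatorname{Im}z$ by (3). Hence
$$\operatorname{Re}f_y\le\log(1+3/\operatorname{Im}z)\quad\text{on }\Omega.$$
For $\operatorname{Im}z\ge6$ we have $nf_y=-\sum_{m\ge1}\operatorname{tr}(B^m)/m$, because both sides are continuous logarithms of $\det(I-B)$ that vanish as $\operatorname{Im}z\to\infty$. Thus
$$|f_y|\le6/\operatorname{Im}z\quad\text{when }\operatorname{Im}z\ge6.$$
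By the Borel–Carathéodory and Montel theorems, the holomorphic functions on $\Omega$ obeying these two bounds form a compact family.

On the disc $|z-1-7\mathrm i|\le1/2$, apply Lemma 4 with $a_i=z+y_i$. Here $|a_i|\ge6$, so $\mu_1(M)\ge3$ and $E(M)=0$. Equation (8) gives $\|v\|_\infty\le(\sigma+\|v\|_\infty)/36$, and so $\zeta_i\le\sigma^2$. Therefore $|\operatorname{Re}f_y|\le C\sigma$ on the disc.

A member of the compact family whose real part vanishes on the disc is constant. By the second bound it is zero. Compactness now shows that, for $\sigma$ small enough, every member with $|\operatorname{Re}f|\le C\sigma$ on the disc has $|f|\le\eta$ on $\mathcal K$. ∎

On dense networks we need a sharper estimate of $E$. A dimension count allows $n$ gains to annihilate about $\sqrt n$ singular values at one point $z$. The next lemma shows that they cannot do so along a segment. For $\epsilon\in(0,1)$, let
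$$\mathcal I=\{u+\mathrm i\epsilon/4:\ \epsilon/8\le u\le\epsilon/4\}.$$

**Lemma 6** (Dense networks). *Fix $\epsilon\in(0,1)$, and let the network be dense. There is a constant $C_0$ such that w.h.p., for every $y\in[-n^2,n^2]^n$, some $z\in\mathcal I$ satisfies*
$$\mu_j(z+Y-W)\ge e^{-\tau_j},\qquad\tau_j=C_0(nj^{-3/2}+\log n),\qquad2\le j\le n.$$

*Proof.* Write $M=Y-W$, assume (3), and let $\ell=\epsilon/8$ be the length of $\mathcal I$. Since $\sum_{j\ge2}j^{-2}<1$, it suffices to show that the $j$th inequality fails on a set of length at most $\ell/j^2$.

Suppose that it fails on a larger set for some $y$ and $j$. Put $\tau=\tau_j$ and $q=\lceil2n/j^2\rceil\le n$.

*Step 1: separated points.* The failure set contains $q$ points at mutual distance at least $\ell/(2qj^2)$. Round them to a fixed grid in $\mathcal I$ with mesh at most $e^{-\tau}$ and at most $e^\tau$ points. For large $C_0$, we obtain ordered grid points $z_1,\dots,z_q$ with
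$$|z_a-z_b|\ge\frac{|a-b|\,\ell}{4qj^2},\qquad\mu_j(z_a+M)\le2e^{-\tau}.$$
Set $z_{q+a}=\bar z_a$. The two groups of points are at distance at least $\epsilon/2$. Using $(a-1)!(q-a)!\ge(q-1)!/2^{q-1}$ and $q!\ge(q/e)^q$, we get
$$\prod_{b\ne a}|z_a-z_b|\ge j^{-Cq}\qquad(1\le a\le2q).$$
Choose $V_a\in\mathbb C^{n\times j}$ with orthonormal columns such that $D_a=(z_a+M)V_a$ has norm at most $2e^{-\tau}$. Take $V_{q+a}=\bar V_a$.

*Step 2: the approximate kernels are independent.* Let $R=(4\mathrm i+M)^{-1}$ and $\omega_a=(4\mathrm i-z_a)^{-1}$. Since $Y$ is real, $\|R\|\le1$. Also,
$$|\omega_a|\le1,\qquad|\omega_a-\omega_b|\ge|z_a-z_b|/25,\qquad\|RV_a-\omega_aV_a\|\le2e^{-\tau}.$$
Let $p_a$ be the Lagrange polynomials for $\omega_1,\dots,\omega_{2q}$. By Step 1, the absolute values of the coefficients of each $p_a$ sum to at most $L=j^{Cq}$. Here $\log L\le C(nj^{-3/2}+\log n)$, with $C$ independent of $C_0$. Thus
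$$\|p_a(R)\|\le L,\qquad\|p_a(R)V_b-p_a(\omega_b)V_b\|\le4qLe^{-\tau}.$$

Let $V=[V_1,\dots,V_{2q}]$, and let $u=(u_1,\dots,u_{2q})$ have largest block $u_a$. For large $C_0$,
$$L\|Vu\|\ge\|p_a(R)Vu\|\ge(1-8q^2Le^{-\tau})\|u_a\|\ge\frac{\|u\|}{3\sqrt q}.$$
So $V$ has full column rank, and its pseudoinverse satisfies $\|V^\dagger\|\le3\sqrt q\,L$. In particular, $2qj\le n$.

*Step 3: a nearby variety.* Put $M'=M-[D_1,\dots,D_{2q}]V^\dagger$. This matrix is real, because conjugation permutes the blocks $D_a$ and $V_a$ in the same way. It satisfies $(z_a+M')V_a=0$. For large $C_0$, it also satisfies $\|M'-M\|_F\le e^{-\tau/2}$. Hence $M$ is within $e^{-\tau/2}$ of
$$\mathcal Z=\{A\in\mathbb R^{n\times n}:\ \dim_{\mathbb C}\ker(z_a+A)\ge j,\ 1\le a\le q\}.$$
This set is defined by the real and imaginary parts of minors, which have degree at most $n$.

To specify $A\in\mathcal Z$, choose a complex $j$-dimensional subspace of each kernel. This takes $2qj(n-j)$ real parameters. These subspaces and their conjugates belong to distinct eigenvalues, so they determine $A$ on a real subspace of dimension $2qj$. That leaves $n(n-2qj)$ parameters. Therefore
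$$\dim\mathcal Z\le n^2-2qj^2\le n^2-4n.$$

*Step 4: probability.* Fix $j$ and the grid points. Let $\mathcal A$ be the event that $\operatorname{dist}(Y-W,\mathcal Z)\le e^{-\tau/2}$ for some $y\in[-n^2,n^2]^n$.

Draw $y'\sim N(0,n^4I)$ independently of $W$. On $\mathcal A$, with conditional probability at least $(cn^{-2}e^{-\tau/2})^n$, we have $\|y'-y\|_\infty\le e^{-\tau/2}$. In that case
$$\operatorname{dist}(Y'-W,\mathcal Z)\le2\sqrt n\,e^{-\tau/2}.$$

The entries of $Y'-W$ are independent centered Gaussians with variances at least $s_0/n$. Rescaling them to variance one preserves degrees and dimension, and expands distances by at most $\sqrt{n/s_0}$. By (4) with $N=n^2$, $D=n$ and $p=4n$, the last displayed event has probability at most $(Cn^4e^{-\tau/2})^{4n}$. Hence
$$\mathbb P(\mathcal A)\le(Cn^{18}e^{-3\tau/2})^n.$$
There are at most $e^{\tau n}$ choices of grid points for each $j$. Since $\tau\ge C_0\log n$, the sum over all choices and all $j$ tends to zero for large $C_0$. ∎

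**Theorem 2.** *Fix $\epsilon\in(0,1)$. There is $c>0$ such that w.h.p. the following hold simultaneously for all $y\in[-n^2,n^2]^n$.*

1) *If $T(y)<\infty$, then at most $\epsilon n$ entries of $y$ are below $-\epsilon$.*

2) *Suppose that $T(y)\le\exp(c\Delta^{1/6})$, or that the network is dense and $T(y)\le e^{cn}$. Then some quadratically dominant $\tilde y\ge|y|$ satisfies $\|\tilde y\|_1\le\|y\|_1+\epsilon n$.*

*Proof.* Let $z_0=\epsilon+\mathrm i\epsilon^2/2$. Apply Lemma 5 to $\mathcal K=\mathcal I\cup\{z_0\}$, with $\eta\le\epsilon$ to be chosen below. Apply Lemma 4 with $\alpha=\epsilon/4$.

1) The spectrum of $Y-W$ is closed under conjugation, so $\sum_j\arg(\epsilon+\lambda_j)=0$. Along the segment from $\epsilon$ to $z_0$, each $\arg(z+\lambda_j)$ changes at rate at most $1/\epsilon$. Hence
$$\sum_i\arg(z_0+y_i)\le(\epsilon/2+\eta)n.$$
Every term on the left is positive, and it exceeds $\pi/2$ when $y_i<-\epsilon$. This proves the claim.

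2) Write $T=T(y)$. The Laplace transform of $e^{-t(Y-W)}$ gives
$$\mu_1(z+Y-W)\ge\frac{\operatorname{Re}z}T\ge\frac\epsilon{8T}\qquad(z\in\mathcal I).$$

We first find $z\in\mathcal I$ with $E(z+Y-W)\le\eta n$. By Lemma 4, the sum defining $E$ has at most $C\sigma n$ terms. So
$$E\le C\sigma n\log(8T/\epsilon).$$
This is at most $\eta n$ under the first hypothesis, for small $c$ and large $n$.

Under the second hypothesis, take the point $z$ of Lemma 6. For any fixed integer $j_0\ge1$,
$$E\le j_0\log(8T/\epsilon)+2C_0nj_0^{-1/2}+C\sigma n\log n.$$
The last term is $o(n)$ on dense networks. Choose $j_0$ large and then $c$ small.

At this point $z$, put $a_i=z+y_i$. The middle term of (9) equals $n\operatorname{Re}f_y(z)$, which is at most $\eta n$. For large $n$ it follows that
$$\sum_i\phi(\zeta_i)\le6\eta n.$$
By (8), $r_i\le1+1/(2\alpha)$. Thus $r_i$ and $\zeta_i$ are bounded in terms of $\epsilon$ alone. The lower bound on $\phi$ and Hölder's inequality give
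$$\sum_ir_i\sqrt{\zeta_i}\le C\eta^{1/4}n,$$
where $C$ depends only on $\epsilon$. Choose $\eta$ so that $C\eta^{1/4}\le\epsilon$, and set
$$\tilde y_i=|y_i|+\tfrac12\epsilon+\tfrac12r_i\sqrt{\zeta_i}.$$
Then $\|\tilde y\|_1\le\|y\|_1+\epsilon n$.

Since $|z|\le\epsilon/2$, we have $\tilde y_i\ge|a_i|+r_i^2/(2|a_i|)$, and so $\tilde y_i^2\ge|a_i|^2+r_i^2$. By (8),
$$(Sv)_i\le r_i=(|a_i|^2+r_i^2)v_i\le\tilde y_i^2v_i.$$
Part 1 of Lemma 3 completes the proof. ∎

**Remark 1.** The order $e^{cn}$ is the largest possible for matrices with bounded norm and a fixed spectral gap. Indeed, $\|(z+M)^{-1}\|\le\|z+M\|^{n-1}/|\det(z+M)|$, so Cauchy's formula bounds their transient gain by $C^n$.

### C. Optimality

**Theorem 3** (Optimality). *For the networks of Section II-B and every $\epsilon>0$, there are $c,C>0$ such that w.h.p. the following hold.*

1) *Some $k\ge0$, computed from $S$ and $d$ alone, satisfies (6) and $\|k\|_1\le J^\star+\epsilon n$.*

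2) *Every $k\ge0$ with $\|k\|_1\le J^\star-\epsilon n$ has $T(d+k)>\exp(c\Delta^{1/6})$. On dense networks it has $T(d+k)>e^{cn}$.*

3) *On regular networks, $|J^\star-\kappa n|\le\epsilon n$. The local rule (1) with $\vartheta=\theta+\epsilon$ satisfies (6) and $\|k\|_1\le J^\star+\epsilon n$.*

4) *Every $k\ge0$ with $\|k\|_1\le\sum_id_i^--\epsilon n$ has $T(d+k)=\infty$.*

*Proof.* 1) Choose a feasible $y$ in (7), as a function of $d$, with $\|y\|_1\le3n$ and value at most $J^\star+1$. Apply part 2 of Lemma 3 with a small fixed $\beta$. Put $k=y'-d$ and apply Theorem 1.

2) Put $y=d+k$. By (3) and $\|k\|_1\le3n$, we have $y\in[-n^2,n^2]^n$. Apply Theorem 2 with a tolerance $\beta<1$ such that $7\sqrt\beta<\epsilon$. Since $y^-\le d^-$, its first part and Cauchy–Schwarz give
$$T(y)<\infty\quad\Longrightarrow\quad\sum_iy_i^-\le\beta n+\sqrt{\beta n}\,\|d\|\le3\sqrt\beta\,n. \tag{10}$$
If the claimed bound on $T$ failed, its second part would give a feasible point $\tilde y$ of (7). Then
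$$J^\star\le\sum_i(\tilde y_i-d_i)\le\|k\|_1+2\sum_iy_i^-+\beta n\le\|k\|_1+7\sqrt\beta\,n,$$
which is a contradiction.

3) Use Proposition 1 and Corollary 1. The effort per agent of the rule converges in probability to $\mathbb E(\theta+\epsilon-\xi)^+$, which is strictly less than $\kappa+\epsilon$.

4) Combine $k_i\ge d_i^--y_i^-$ with (10). ∎

**Example 1.** Take any $\Delta$-regular graph with $\Delta\ge(\log n)^4$, and set $s_{ij}=1/\Delta$ on its edges. Then $\sum_id_i^-\sim n/\sqrt{2\pi}$ and $\|\delta\|_1\sim\sqrt{2\Delta/\pi}\,n$. Table I summarizes Theorem 3. The optimal rule does not depend on the graph, and an agent applying it needs only its own incoming weights.

**Table I.** Effort and behavior of (5) in Example 1, w.h.p.

| Effort per agent | Behavior |
|---|---|
| At most $1/\sqrt{2\pi}-\epsilon$ | Every $k\ge0$ is unstable |
| At most $\kappa-\epsilon$ | Every $k\ge0$ has $T>\exp(c\Delta^{1/6})$, and $T>e^{cn}$ on the complete graph |
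| $\kappa+\epsilon$ | Rule (1) gives exponential decay with bounded $T$ |
| About $\sqrt{2\Delta/\pi}$ | Diagonal dominance, $k=\delta$ |

## VI. Compensated Dynamics and May's Criterion

In May's model $\dot x=(W-Y)x$, the vector $y\ge0$ describes self-regulation and is not tied to the signed degrees. In our normalization, May's threshold for uniform self-regulation is one. The next result extends it to self-regulation distributed with full knowledge of the interactions.

**Corollary 2.** *Let the network be regular, and fix $\epsilon\in(0,1)$. W.h.p. the choice $y=(1+\epsilon)\mathbf 1$ satisfies (6), while every $y\ge0$ with $\sum_iy_i\le(1-\epsilon)n$ has $T(y)>\exp(c\Delta^{1/6})$. If the network is also dense, every such $y$ has $T(y)>e^{cn}$.*

*Proof.* The first claim is Theorem 1 with $v=\mathbf 1$. For the others, let $\tilde y$ be quadratically dominant. Testing on $(1/\tilde y_i)_i$ gives
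$$n\ge\sum_{i,j}\frac{s_{ij}}{\tilde y_i\tilde y_j}\ge3n-2\sum_i\tilde y_i,$$
so $\sum_i\tilde y_i\ge n$. Now apply Theorem 2 with tolerance $\epsilon/2$. ∎

## VII. Concluding Remarks

For high-degree directed networks with independent centered Gaussian weights and a symmetric variance profile, quadratic dominance determines the least self-loop effort compatible with a bounded transient. Knowledge of the individual weights saves nothing at leading order. On regular networks a fully distributed rule matches the best centralized design.

Three questions remain open. We do not know whether stable designs with enormous transients exist between the two lower bounds of Theorem 3. The exponent $1/6$ is probably not optimal, and the dense case suggests $e^{c\Delta}$ in general. Finally, the proofs do not cover bounded degrees, non-Gaussian weights, nonzero means, or correlation between $w_{ij}$ and $w_{ji}$.
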